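\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\hSig}{\hat{\bm{\Sigma}}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nF}[1]{\lVert #1\rVert_{\rm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Localized covariance estimation: A square-root law for the ensemble size}
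\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Numerical weather prediction (NWP) depends on large, ill-conditioned covariance matrices that must be estimated from small ensembles. Webber and Morzfeld suggested that the estimation becomes more efficient when prior information is placed on \emph{conditional} correlations instead of correlations. This paper proves their suggestion in the minimax sense and determines the size of the gain. There are two main findings. (i) Covariance estimation obeys a square-root law. If a prior gives probability $e^{-t}$ to a small neighborhood of the true covariance, then an explicit estimator based on $n$ Gaussian samples has squared relative Frobenius error $\mathcal{O}(\sqrt{t}/n)$. The law holds for every prior, dimension, and condition number, and it is optimal up to a constant. (ii) On a grid where correlations extend over $b$ variables and conditional correlations over $a\le b$ variables, Schur product and hybrid estimators need of order $b$ ensemble members in the worst case. The best possible ensemble size is the geometric mean $\sqrt{ab}$, up to a constant on a line and up to the square root of a logarithm in higher dimensions.
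\end{abstract}

\section{Introduction}

This work asks how many ensemble members are needed to estimate a covariance matrix when prior information is available. The question comes from numerical weather prediction (NWP), where each member costs one run of a weather model. The ensemble is far smaller than the number of state variables. It is also far smaller than the number of parameters in any covariance model that can vary freely from place to place.

The standard remedy is localization, which damps the sample covariance at long distances by a Schur product \cite{HM01}. The statistical theory of this estimator is well developed \cite{BL08,CZZ10,CGT12,FB07}. Webber and Morzfeld \cite{WM23} examined it from a Bayesian perspective. They showed that it is not the posterior mode for any smooth prior, and they related it to a ``quadratically constrained'' (QC) prior on the precision matrix. They closed by suggesting that it should be more economical to penalize conditional correlations, which often have a much shorter range than correlations \cite{St02}.

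The existing guarantees do not settle this suggestion. Most of them assume a bounded condition number or more samples than parameters, and NWP offers neither. We therefore ask: \emph{How large must the ensemble be, given the information in a prior, when nothing is assumed about the spectrum?} In particular: \emph{How many members are saved by localizing conditional correlations?}

The answer to the first question is a square-root law (Theorem~\ref{thm:main}). Suppose a prior gives probability at least $e^{-t}$, with $t\ge1$, to the matrices within distance $\delta$ of the true covariance $\Sig$, after all matrices are scaled to unit Frobenius norm. Then a weighted average over the prior, computed from $n$ Gaussian samples, satisfies
\begin{equation}\label{eq:law}
\frac{\E\nF{\hSig-\Sig}^2}{\nF{\Sig}^2}\le 8\delta^2+256\,\frac{\sqrt t}{n}.
\end{equation}
The usual parameter count gives $t/n$ in place of $\sqrt t/n$. According to \eqref{eq:law}, an ensemble of $n$ members can resolve of order $n^2$ nats of prior uncertainty, however the uncertainty is arranged. For example, about $\sqrt{p\log p}$ members suffice whenever the precision matrix has $p$ nonzero entries, even if their positions are unknown.

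The answer to the second question is a geometric mean (Theorem~\ref{thm:grid}). If correlations extend over $b$ variables and conditional correlations over $a$ variables, the best Schur product estimator has worst-case squared relative error of order $\min\{1,b/n\}$. The best of all estimators has error of order $\min\{1,\sqrt{ab}/n\}$, up to the square root of a logarithm. Thus conditional localization can save a polynomial factor. However, no method can reduce the ensemble to the size $a$ of a conditional neighborhood.

The QC estimator of \cite{WM23} is the main tool in the proof of \eqref{eq:law}. We show that a recentered QC estimator fits very little of the sampling noise, and then we use it to dominate every other procedure that extracts a limited amount of information from the ensemble.

Section~\ref{sec:review} recalls the existing estimators and guarantees. Section~\ref{sec:law} describes the square-root law and its consequences, and Section~\ref{sec:example} works through an example. Section~\ref{sec:proofs} contains the formal statements and proofs. Section~\ref{sec:conclusions} concludes.

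Vectors and matrices are set in bold. We write $\ip{\bA}{\bB}=\tr(\bA^T\bB)$, and we use $\nF{\bA}$, $\lVert\bA\rVert$, and $|\bA|$ for the Frobenius norm, spectral norm, and determinant. Mutual information is $\mathcal I(\cdot\,;\cdot)$, and logarithms are natural. For positive definite $d\times d$ matrices,
\[
\Div(\bA,\bB)=\tr(\bB^{-1}\bA)-\log|\bB^{-1}\bA|-d
=2\KL\bigl(\mathcal N(\bm0,\bA)\,\|\,\mathcal N(\bm0,\bB)\bigr),
\]
which is nonnegative and convex in $\bA$. The constants $c,C>0$ may change from line to line. They are absolute, except that on a grid they may depend on the spatial dimension.

\section{A short review of localization and its guarantees}\label{sec:review}

The ensemble $\bX=(\bx_1,\dots,\bx_n)$ consists of $n\ge2$ independent draws from $\mathcal N(\bm0,\Sig)$ in $\mathbb R^d$, where $\Sig\ne\bm0$ may be singular. The sample covariance is $\bS=n^{-1}\sum_i\bx_i\bx_i^T$. As in the experiments of \cite{WM23}, errors are measured in the relative Frobenius norm. We set
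\[
F=\nF{\Sig},\qquad \Risk(\hSig,\Sig)=\E\nF{\hSig-\Sig}^2/F^2 .
\]

\subsection{Entrywise estimators}

The Schur product estimator is the entrywise product $\bS\circ\bm L$ with a localization matrix $\bm L$. The hybrid estimator is a convex combination of $\bS$ and a fixed matrix. We call an estimator \emph{entrywise} if its $(i,j)$ entry depends on the ensemble only through the samples of variables $i$ and $j$. This class contains Schur product estimators, hybrid estimators, their combinations, and thresholding with fixed thresholds.

The entry $\bS_{ij}$ is unbiased and has variance $v_{ij}=(\Sig_{ii}\Sig_{jj}+\Sig_{ij}^2)/n$. Even when $\bm L$ is tuned with knowledge of $\Sig$, a familiar calculation \cite{FB07} gives
\begin{equation}\label{eq:oracle}
\min_{\bm L_{ij}}\E(\bm L_{ij}\bS_{ij}-\Sig_{ij})^2
=\frac{\Sig_{ij}^2v_{ij}}{\Sig_{ij}^2+v_{ij}}
\ge\frac12\min\Bigl\{\Sig_{ij}^2,\frac{\Sig_{ii}\Sig_{jj}}n\Bigr\}.
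\end{equation}
Correlations below $n^{-1/2}$ are therefore lost, although together they can carry much of the Frobenius norm.

\subsection{Estimators that constrain conditional correlations}

Conditional correlations are rescaled entries of the precision matrix $\bK=\Sig^{-1}$. The QC prior of \cite{WM23} is proportional to $\exp(-\frac14\sum_{i,j}\Th_{ij}\bK_{ij}^2)$, and its posterior mode solves
\begin{equation}\label{eq:qc}
\hSig=\bS+n^{-1}\,\Th\circ\hSig^{-1}.
\end{equation}
Related ensemble filters impose zeros on the precision matrix \cite{DMRGA26} or its Cholesky factor \cite{NSD18}.

For a precision matrix with $p$ nonzero entries, the standard error bounds depend on eigenvalue or incoherence conditions \cite{RWRY11,ZRXB11}. Guarantees for ill-conditioned models address other goals. The total variation rate $\sqrt{p/n}$ of \cite{DMR20} is informative only when $n\gg p$. The results of \cite{KKMM20,MVL20} focus on the pattern of nonzeros. Chen and Sanz-Alonso \cite{CS24} estimate the precision matrices of ill-conditioned Gaussian processes from polylogarithmically many samples. However, a small relative error in $\bK$ does not control the small eigenvalues of $\bK$, which dominate $\Sig$.

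\subsection{Two benchmarks}

For a model with $t$ degrees of freedom, the usual parametric bound on the risk has order $(\lVert\Sig\rVert/F)^2\,t/n$. The sample covariance has risk of order $(\tr\Sig/F)^2/n$. Both benchmarks are poor when a few large-scale modes coexist with many small-scale modes. For $\Sig=\bI+\sqrt d\,\bm v\bm v^T$ with an unknown unit vector $\bm v$, both have order $d/n$. In this special model, principal component analysis is known to succeed with about $\sqrt d$ samples; see, e.g., \cite{CMW15}. We will show that the same square root is available in every model.

\section{The square-root law for covariance estimation}\label{sec:law}

\subsection{The posterior mean}

The square root is easiest to understand when $\Sig$ is itself drawn from the prior. Proposition~\ref{prop:bayes} shows that, for every prior,
\begin{equation}\label{eq:bayes}
\E\nF{\E[\Sig|\bX]-\Sig}^2\le 9\,\bigl(\E\nF{\Sig}^4\bigr)^{1/2}\,\frac{\sqrt{\mathcal I(\Sig;\bX)}}{n}.
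\end{equation}
The reason is that any remaining uncertainty about $\Sig$ makes the next two ensemble members dependent. Their mutual information is a second difference of $\mathcal I(\Sig;\bX)$ with respect to $n$, so it has typical size $\mathcal I(\Sig;\bX)/n^2$. The error is controlled by the square root of this quantity. The argument also applies to non-Gaussian ensembles.

\subsection{A guarantee for every covariance matrix}

An average over the prior gives no protection when the prior is wrong. To obtain a guarantee for each $\Sig$, we separate the \emph{shape} $\Sig/F$ from the size $F$. Let $\pi$ be a prior on shapes, i.e., on positive semidefinite matrices of unit Frobenius norm. For an exponent $m>0$, define
\begin{equation}\label{eq:estimator}
\rho(d\bA)\propto\ip{\bA}{\bS}^m\,\pi(d\bA),\qquad
\hat F^2=\frac1{n(n-1)}\sum_{i\ne j}(\bx_i^T\bx_j)^2,\qquad
\hSig^\pi=\hat F\int\bA\,\rho(d\bA).
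\end{equation}
We set $\rho=\pi$ if the normalizing constant vanishes. The estimator $\hSig^\pi$ is positive semidefinite and requires no matrix inversion. Theorem~\ref{thm:main} proves \eqref{eq:law} for $m=n\sqrt t/8$, which also specifies how to adjust the estimator when the ensemble size changes.

The measure $\rho$ is a generalized posterior, in which $\ip{\bA}{\bS}^m$ replaces the likelihood. Its analysis follows the method of exponential weights \cite{Ca07,LB06} and the idea of bounding selection bias by mutual information \cite{RZ20}. The new ingredient is Proposition~\ref{prop:info}, which remains informative when the mutual information is much larger than $n$.

\subsection{Priors on conditional correlations}

Let $\mathcal M_p$ be the set of $d\times d$ principal submatrices of $\bK^{-1}$, where $\bK$ is any positive definite matrix with at most $p$ nonzero entries on or above the diagonal. The matrix $\bK$ may be larger than $d\times d$, so hidden variables are allowed. Proposition~\ref{prop:priors} supplies a prior for which
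\begin{equation}\label{eq:sparse}
\E\nF{\hSig^\pi-\Sig}^2\le C\inf_{\Sig'\in\mathcal M_p}\nF{\Sig-\Sig'}^2+CF^2\,\frac{\sqrt{p\log(pn)}}{n}
\qquad\text{for every }\Sig .
\end{equation}
The condition number does not enter, even through a logarithm. Also, the model error is measured in the Frobenius norm, so \eqref{eq:sparse} applies to singular covariances such as the pressure-wind example in \cite{WM23}.

The same proposition treats the QC prior. In that case, $t$ is the QC penalty of the true precision matrix plus a logarithmically weighted count of the weakly penalized entries.

\subsection{Comparison with Schur product estimators}

Consider the grid $\{1,\dots,N\}^D$ with $q$ variables at each point, so $d=qN^D$. Distances are measured in the maximum norm. For integers $1\le r\le R\le N$, let $\mathcal C(r,R)$ consist of the positive definite $\Sig$ such that
\[
(\Sig^{-1})_{ij}=0\ \text{ at distances greater than } r,\qquad
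\Sig_{ij}=0\ \text{ at distances greater than } R .
\]
The choice $R=N$ places no restriction on the correlations. The two neighborhood sizes are, up to constants,
\[
a=qr^D,\qquad b=qR^D .
\]
Theorem~\ref{thm:grid} shows that entrywise estimators need of order $b$ members on this class, while the optimal number is $\sqrt{ab}$ up to the square root of a logarithm. The saving is a factor of $(R/r)^{D/2}$, and neither ensemble size depends on $N$.

The lower bound explains why $a$ members are not enough. A hidden large-scale mode can be carried across the grid by nearest-neighbor interactions. Its weak couplings to the other variables cause errors that are negligible one at a time but significant in total.

\subsection{A recentered QC estimator}\label{sec:closed}

The average in \eqref{eq:estimator} can be expensive to compute. A cheaper estimator is available when regression gives a good first guess $\bB$. For $\theta,\kappa>0$, define
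\begin{equation}\label{eq:prox}
\hSig^{\rm QC}=\argmin_{\bA\succ\bm0,\ \nF{\bA}\le\kappa}\ \tfrac12\nF{\bA-\bS}^2+\theta\Div(\bA,\bB).
\end{equation}
If the norm constraint is inactive, the minimizer solves $\bA=\bS+\theta(\bA^{-1}-\bB^{-1})$. This is \eqref{eq:qc} with constant $\Th$ and with the prior recentered at $\bB^{-1}$. It is also the targeted ridge estimator of van Wieringen and Peeters \cite{vWP16}. In general, the minimizer is found by replacing each eigenvalue $y$ of $\bS-\theta\bB^{-1}$ with
\[
\frac{y+\sqrt{y^2+4\theta\mu}}{2\mu},
\]
where $\mu\ge1$ is the smallest number that satisfies the norm constraint.

For the first guess, we use the Vecchia, or modified Cholesky, construction \cite{Ve88,BL08}. Order the variables, and assign to variable $i$ a set of $k_i$ earlier variables, called its parents. Let $\sigma_i^2$ be its conditional variance given its parents. The quantity $\Delta=\sum_i\log\sigma_i^2-\log|\Sig|$ is nonnegative. It vanishes when each variable is independent of the other earlier variables given its parents. Choose $p\ge\sum_i(k_i+1)$, and split off three batches of $n_0=\lfloor n/3\rfloor$ members.
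\begin{enumerate}
\item From the first batch, compute $\hat F$ and set $\kappa^2=2\hat F^2$ and $\theta=\kappa^2/\sqrt p$.
\item From the second batch, regress each variable on its parents. With least squares coefficients $\hat{\bm\beta}_i\in\mathbb R^d$ and unbiased residual variances $\hat\sigma_i^2$, set $\bB^{-1}=\sum_i\hat\sigma_i^{-2}(\bm e_i-\hat{\bm\beta}_i)(\bm e_i-\hat{\bm\beta}_i)^T$.
\item From the third batch, compute $\bS$ and solve \eqref{eq:prox}.
\end{enumerate}
Proposition~\ref{prop:closed} bounds the risk by $C\sqrt p/n+2\Delta/\sqrt p$. On a line, this yields the optimal rate with no logarithm.

On a planar grid, group the points into $r\times r$ cells and use the reverse of a nested dissection ordering. For an $M\times M$ mesh of cells, nested dissection produces a Cholesky factor with $\mathcal O(M^2\log 2M)$ nonzero blocks and $\mathcal O(M)$ blocks in each column \cite{Ge73}. Hence $\Delta=0$ on $\mathcal C(r,N)$, with $p\le Cad\log(2d)$ and $k_i\le C\sqrt{ad}$. The rate $\sqrt{ad\log(2d)}/n$ is therefore attained in polynomial time.

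\section{Analytical illustration}\label{sec:example}

The advantage over the Schur product already appears for a classical Markov field. Let $\bK$ be the discrete Laplacian on $\{1,\dots,N\}^3$ with zero boundary values, and let $N$ be large. Then $6\Sig$ is the Green's function of a simple random walk killed on leaving the cube. It is given by
\[
6\Sig_{ij}=g(i-j)-\E\, g(Z_i-j),
\]
where $Z_i$ is the exit point of the walk started at $i$ and $g(x)$ is comparable to $1/(1+|x|)$ \cite[Ch.~4]{LL10}. Consequently, $F^2\le CN^4$. Also, $\Sig_{ij}\ge c/N$ whenever $j$ is at least $N/4$ from the boundary and $|i-j|\le cN$. There are at least $cN^6$ such pairs, and $\Sig_{ii}\ge1/6$. Summing \eqref{eq:oracle} gives
\[
\min_{\bm L}\Risk(\bS\circ\bm L,\Sig)\ge c\min\{1,d^{2/3}/n\}.
\]
On the other hand, $\Sig\in\mathcal M_{4d}$, so \eqref{eq:sparse} gives
\[
\Risk(\hSig^\pi,\Sig)\le C\sqrt{d\log(dn)}/n .
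\]
With $n\approx d^{0.6}$ members, the risk of $\hSig^\pi$ tends to zero, while the risk of the perfectly tuned Schur product estimator does not. The estimator $\hSig^\pi$ uses neither the coefficients of $\bK$ nor the geometry of the grid.

\section{Properties of the estimators}\label{sec:proofs}

We now state and prove the results. We will use two facts about $\hat F$. Conditioning on $\bx_1$ gives $\E(\bx_1^T\bx_2)^2=F^2$ and
\begin{equation}\label{eq:fourth}
\E(\bx_1^T\bx_2)^4=3\,\E(\bx_1^T\Sig\bx_1)^2=3\bigl(F^4+2\tr\Sig^4\bigr)\le9F^4 .
\end{equation}
Moreover, $\hat F^2$ is an average, over pairings of the members, of means of $\lfloor n/2\rfloor\ge n/3$ independent terms. Therefore
\begin{equation}\label{eq:Fhat}
\E\hat F^2=F^2,\qquad \operatorname{Var}(\hat F^2)\le24F^4/n .
\end{equation}

The first proposition, together with \eqref{eq:fourth}, proves \eqref{eq:bayes}. Its proof is a second-order version of the conditioning argument in \cite{Mo08,RT12}.

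\begin{proposition}\label{prop:bayes}
Let $\xi$ be a random parameter. Given $\xi$, let $\bx_1,\bx_2,\dots$ be independent and identically distributed, not necessarily Gaussian, with $\E[\bx_1\bx_1^T|\xi]=\Sig$. If $\mu_4=\E(\bx_1^T\bx_2)^4<\infty$, then
\[
\E\nF{\E[\Sig|\bX]-\Sig}^2\le 3\sqrt{\mu_4\,\mathcal I(\xi;\bX)}\,/\,n .
\]
\end{proposition}

\begin{proof}
Assume $\mathcal I(\xi;\bX)<\infty$. Let $\bX_k$ denote the first $k$ members, and set
\[
h_k=\mathcal I(\xi;\bx_{k+1}\,|\,\bX_k),\qquad J_k=\mathcal I(\bx_{k+1};\bx_{k+2}\,|\,\bX_k).
\]
Expanding $\mathcal I((\xi,\bx_{k+1});\bx_{k+2}\,|\,\bX_k)$ by the chain rule in both orders gives $h_k=J_k+h_{k+1}$. Hence
\[
\mathcal I(\xi;\bX)=\sum_{k=0}^{n-1}h_k\ge\sum_{k=0}^{n-1}(k+1)J_k,
\]
and some $k<n$ has $J_k\le2\,\mathcal I(\xi;\bX)/n^2$.

Let $P$ be the law of $(\bX_k,\bx_{k+1},\bx_{k+2})$. Let $Q$ be the law obtained by making the last two members conditionally independent given $\bX_k$, with unchanged conditional marginals. Then $\KL(P\|Q)=J_k$. For $f=(\bx_{k+1}^T\bx_{k+2})^2$,
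\[
\E_Pf-\E_Qf=\E\nF{\Sig}^2-\E\nF{\E[\Sig|\bX_k]}^2=\E\nF{\E[\Sig|\bX_k]-\Sig}^2 .
\]
The right side is at least the error based on all $n$ members. Identify $P$ and $Q$ with their densities for a common dominating measure. Since $f\ge0$ and $P-Q\le2\sqrt P\,|\sqrt P-\sqrt Q|$, the Cauchy--Schwarz inequality gives
\[
\E_Pf-\E_Qf\le2\sqrt{\mu_4}\,\Bigl(\int(\sqrt P-\sqrt Q)^2\Bigr)^{1/2}\le2\sqrt{\mu_4J_k}.
\]
The result follows because $2\sqrt2<3$.
\end{proof}

We return to Gaussian ensembles for the remainder of the section.

\begin{proposition}\label{prop:qc}
Let $\Sig,\bB\succ\bm0$ be fixed, and assume $\kappa\ge F$ and $\theta\ge4\kappa F/n$. Then the minimizer $\bA$ of \eqref{eq:prox} satisfies
\begin{align}
\E\ip{\bA-\Sig}{\bS-\Sig}&\le\frac{4\kappa^2F^2}{n\theta},\label{eq:noise}\\
\E\nF{\bA-\Sig}^2&\le\frac{4\kappa^2F^2}{n\theta}+\theta\Div(\Sig,\bB).\label{eq:qcrisk}
\end{align}
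\end{proposition}

\begin{proof}
The objective is strictly convex and tends to infinity as $\bA$ becomes singular. Thus the minimizer exists, is unique, and satisfies
\begin{equation}\label{eq:vi}
\ip{\bA-\bS+\theta(\bB^{-1}-\bA^{-1})}{\bA'-\bA}\ge0\quad\text{for every feasible }\bA'.
\end{equation}
Let $\bA'$ be the minimizer for another input $\bS'$. Adding the two inequalities gives
\[
\ip{\bA-\bA'}{\bS-\bS'}\ge\nF{\bA-\bA'}^2+\theta\nF{\bA^{-1/2}(\bA-\bA')(\bA')^{-1/2}}^2 .
\]
In particular, $\bA$ is a $1$-Lipschitz function of $\bS$. As a function of the ensemble, it is bounded and locally Lipschitz, and its derivatives exist almost everywhere and grow at most linearly. If a dot denotes a directional derivative with respect to the ensemble, then
\[
\theta\nF{\bA^{-1/2}\dot\bA\bA^{-1/2}}^2\le\ip{\dot\bA}{\dot\bS}
\le\nF{\bA^{-1/2}\dot\bA\bA^{-1/2}}\,\nF{\bA^{1/2}\dot\bS\bA^{1/2}} .
\]
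It follows that
\begin{equation}\label{eq:sensitivity}
\ip{\dot\bA}{\dot\bS}\le\theta^{-1}\nF{\bA^{1/2}\dot\bS\bA^{1/2}}^2 .
\end{equation}

Write $\Sig=\sum_j\bm s_j\bm s_j^T$ and $\bx_i=\sum_jg_{ij}\bm s_j$, where the $g_{ij}$ are independent standard Gaussians. Let $\partial_{ij}$ be the derivative in $g_{ij}$, so $\partial_{ij}\bS=(\bm s_j\bx_i^T+\bx_i\bm s_j^T)/n$. By \eqref{eq:sensitivity},
\[
\bm s_j^T(\partial_{ij}\bA)\bx_i=\frac n2\ip{\partial_{ij}\bA}{\partial_{ij}\bS}
\le\frac2{n\theta}\,(\bm s_j^T\bA\bm s_j)(\bx_i^T\bA\bx_i).
\]
Gaussian integration by parts \cite{St81} gives
\[
\E\,\bx_i^T\bA\bx_i=\sum_j\E\bigl[g_{ij}\,\bm s_j^T\bA\bx_i\bigr]
=\E\ip{\bA}{\Sig}+\sum_j\E\,\bm s_j^T(\partial_{ij}\bA)\bx_i .
\]
Set $y=\E\ip{\bA}{\bS-\Sig}$, which equals the left side of \eqref{eq:noise}. Average over $i$, and use $\ip{\bA}{\bS}\ge0$ and $\ip{\bA}{\Sig}\le\kappa F$, to obtain
\[
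y\le\frac2{n\theta}\,\E\bigl[\ip{\bA}{\Sig}\ip{\bA}{\bS}\bigr]\le\frac{2\kappa F}{n\theta}\,(\kappa F+y).
\]
Since $2\kappa F/(n\theta)\le1/2$, this proves \eqref{eq:noise}.

Last, take $\bA'=\Sig$ in \eqref{eq:vi}. By convexity, $\ip{\bB^{-1}-\bA^{-1}}{\Sig-\bA}\le\Div(\Sig,\bB)-\Div(\bA,\bB)$. Therefore $\nF{\bA-\Sig}^2\le\ip{\bA-\Sig}{\bS-\Sig}+\theta\Div(\Sig,\bB)$, which gives \eqref{eq:qcrisk}.
\end{proof}

Next we transfer \eqref{eq:noise} from the QC estimator to an arbitrary procedure.

\begin{proposition}\label{prop:info}
Let $\bU$ be a random symmetric matrix, with any dependence on $\bX$, such that $\nF{\bU}\le F$. For every $\lambda\ge8/n$,
\[
\E\ip{\bU}{\bS-\Sig}\le\frac12\E\nF{\bU}^2+\frac{F^2}n\Bigl(2\lambda\,\mathcal I(\bU;\bX)+\frac{16}\lambda\Bigr).
\]
\end{proposition}

\begin{proof}
Compressing $\bU$ to the range of $\Sig$ preserves the left side and does not increase the right side. We may therefore assume $\Sig\succ\bm0$. We may also assume $\mathcal I(\bU;\bX)<\infty$.

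Let $P_{\bU}$ be the conditional law of $\bX$ given $\bU$, and set $\bm W=\E[\bS|\bU]$. Almost surely, $P_{\bU}$ has a density, so $\bm W\succ\bm0$. Inserting the Gaussian density with covariance $\bm W$ gives
\[
\KL\bigl(P_{\bU}\,\|\,\mathcal N(\bm0,\Sig)^{\otimes n}\bigr)
=\KL\bigl(P_{\bU}\,\|\,\mathcal N(\bm0,\bm W)^{\otimes n}\bigr)+\frac n2\Div(\bm W,\Sig).
\]
The left side has expectation $\mathcal I(\bU;\bX)$, so
\begin{equation}\label{eq:maxent}
\E\Div(\bm W,\Sig)\le2\,\mathcal I(\bU;\bX)/n .
\end{equation}

Let $\bV$ maximize $\ip{\bV}{\bm W-\Sig}-\frac12\nF{\bV}^2$ subject to $\nF{\bV}\le F$. Then $\bV=s(\bm W-\Sig)$ for some $s\in[0,1]$. Since $\bV$ is a function of $\bU$, conditioning on $\bU$ shows that
\begin{equation}\label{eq:replace}
\E\Bigl[\ip{\bU}{\bS-\Sig}-\tfrac12\nF{\bU}^2\Bigr]\le\E\Bigl[\ip{\bV}{\bS-\Sig}-\tfrac12\nF{\bV}^2\Bigr].
\end{equation}

Now let $\bA$ solve \eqref{eq:prox} with $\bB=\Sig$, $\kappa=2F$, and $\theta=\lambda F^2$. These parameters satisfy the assumptions of Proposition~\ref{prop:qc}. The matrix $\Sig+\bV$ is a convex combination of $\Sig$ and $\bm W$ with norm at most $2F$. It is therefore feasible, and $\Div(\Sig+\bV,\Sig)\le\Div(\bm W,\Sig)$. Comparing its objective value with that of $\bA$, and dropping the nonnegative terms $\frac12\nF{\bA-\Sig}^2$ and $\theta\Div(\bA,\Sig)$, gives
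\[
\ip{\bV}{\bS-\Sig}-\tfrac12\nF{\bV}^2\le\ip{\bA-\Sig}{\bS-\Sig}+\theta\Div(\bm W,\Sig).
\]
Take expectations and apply \eqref{eq:noise}, \eqref{eq:maxent}, and \eqref{eq:replace}.
\end{proof}

\begin{theorem}[Square-root law]\label{thm:main}
Let $\pi$ be any prior on shapes and $\Sig\neq\bm0$ any covariance matrix. Suppose that $\delta,t\ge0$ satisfy
\[
\pi\bigl\{\bA:\nF{\bA-\Sig/F}\le\delta\bigr\}\ge e^{-t}.
\]
Then, for every $m>0$, the estimator \eqref{eq:estimator} satisfies
\[
\Risk(\hSig^\pi,\Sig)\le8\delta^2+\frac{64}n+\frac{8t}m+\frac{1024\,m}{n^2}.
\]
In particular, \eqref{eq:law} holds if $t\ge1$ and $m=n\sqrt t/8$.
\end{theorem}

\begin{proof}
By scale invariance, assume $F=1$. Given the ensemble, draw $\bA$ from $\rho$. We claim that
\begin{equation}\label{eq:draw}
\E\nF{\bA-\Sig}^2\le4\delta^2+\frac8n+\frac{4t}m+\frac{512\,m}{n^2}.
\end{equation}
Two shapes have squared distance at most $2$, so we may assume $\delta\le1$ and $m\le n^2/32$. We prove \eqref{eq:draw} by bounding the normalizing constant $Z=\int\ip{\bA'}{\bS}^m\pi(d\bA')$ from both sides.

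A fixed shape $\bA'$ within distance $\delta$ of $\Sig$ has $\ip{\bA'}{\Sig}\ge1-\delta^2/2\ge e^{-\delta^2}$. Diagonalizing $\Sig^{1/2}\bA'\Sig^{1/2}$ shows that $\ip{\bA'}{\bS}/\ip{\bA'}{\Sig}$ is a convex combination of $\chi^2_n/n$ variables. Since $\E\log(\chi_n^2/n)\ge-2/n$, concavity gives $\E\log\ip{\bA'}{\bS}\ge-\delta^2-2/n$. Restrict the integral defining $Z$ to these shapes and apply Jensen's inequality to obtain
\begin{equation}\label{eq:Zlower}
\frac1m\E\log Z\ge-\frac tm-\delta^2-\frac2n .
\end{equation}
In particular, $Z>0$ almost surely.

Set $H=\E\KL(\rho\|\pi)$. By the definition of $\rho$,
\[
\frac1m\E\log Z=\E\log\ip{\bA}{\bS}-\frac Hm .
\]
Here $H$ is finite by \eqref{eq:Zlower} and the bound $\ip{\bA}{\bS}\le\nF{\bS}$. Also $\mathcal I(\bA;\bX)\le H$, because the difference is the divergence of the marginal law of $\bA$ from $\pi$. Since $\bA$ and $\Sig$ have unit norm,
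\[
\log\ip{\bA}{\bS}\le\ip{\bA}{\bS}-1=-\tfrac12\nF{\bA-\Sig}^2+\ip{\bA}{\bS-\Sig}.
\]
Proposition~\ref{prop:info}, with $\bU=(\bA-\Sig)/2$ and $\lambda=n/(4m)\ge8/n$, gives
\[
\E\ip{\bA}{\bS-\Sig}=2\,\E\ip{\bU}{\bS-\Sig}\le\frac14\E\nF{\bA-\Sig}^2+\frac Hm+\frac{128\,m}{n^2}.
\]
When we combine the last three displays, the terms $H/m$ cancel:
\[
\frac1m\E\log Z\le-\frac14\E\nF{\bA-\Sig}^2+\frac{128\,m}{n^2}.
\]
Together with \eqref{eq:Zlower}, this proves \eqref{eq:draw}.

Finally, the mean $\bar\bA$ of $\rho$ has norm at most one, so $\nF{\hSig^\pi-\Sig}\le|\hat F-1|+\nF{\bar\bA-\Sig}$. By \eqref{eq:Fhat}, $\E(\hat F-1)^2\le\E(\hat F^2-1)^2\le24/n$. Jensen's inequality and \eqref{eq:draw} complete the proof.
\end{proof}

\begin{proposition}\label{prop:priors}
\leavevmode
\begin{enumerate}
\item[(a)] Let $p\ge\max\{d,2\}$. There are a prior $\pi$ and an exponent $m$, depending only on $d$, $p$, and $n$, for which \eqref{eq:sparse} holds.
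\item[(b)] Let $\Th$ be symmetric with positive entries. Draw $\bK'$ from the Lebesgue density proportional to $\exp(-\frac14\sum_{i,j}\Th_{ij}(\bK'_{ij})^2)$ on the positive definite cone, and let $\pi$ be the law of the shape of $(\bK')^{-1}$. For every $\Sig=\bK^{-1}\succ\bm0$, the assumption of Theorem~\ref{thm:main} holds with $\delta=1/n$ and
\[
t=\frac14\sum_{i,j}\Th_{ij}\bK_{ij}^2+\sum_{i\le j}\log\Bigl(1+\frac{12\,dn\lVert\Sig\rVert}{\sqrt{\Th_{ij}}}\Bigr).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In both parts, we use the fact that the shapes of $\bA$ and $\bA'$ are within distance $2\nF{\bA-\bA'}/\nF{\bA}$.

(a) A matrix $\bK$ in the definition of $\mathcal M_p$ has size at most $p$. After a permutation, the selected submatrix $\Sig'$ is the leading one. There are at most $p(p^2+1)^p$ choices for the size and sparsity pattern of $\bK$. Fix one choice, and let $\bm P$ be the leading $d\times d$ block of the adjugate of $\bK$. Its entries are polynomials of degree at most $p$ in at most $p$ variables. Moreover, $\tr\bm P>0$ and $\Sig'/\tr\Sig'=\bm P/\tr\bm P$.

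Set $J=2p^2n$, and consider the $M=d^2(2J+1)$ polynomials
\[
J\bm P_{ij}-l\tr\bm P,\qquad 1\le i,j\le d,\quad l=-J,\dots,J .
\]
The Warren-type bound in \cite[Thm.~6.2.1]{Ma02} states that $M\ge p\ge2$ polynomials of degree at most $k$ in $p$ variables realize at most $(50kM/p)^p$ sign patterns in $\{-,0,+\}^M$. Two matrices $\Sig'$ with the same signs have trace-normalized entries within $1/J$ of each other. A positive semidefinite matrix with unit trace has Frobenius norm at least $d^{-1/2}$, so their shapes are within $2d^{3/2}/J\le1/n$.

Choose one representative for each size, sparsity pattern, and sign pattern that occurs. Let $\pi$ be uniform on their shapes. There are at most $e^t$ of them, where $t=Cp\log(pn)$. For any $\Sig'\in\mathcal M_p$, Theorem~\ref{thm:main} applies with this $t$ and with $\delta=2\nF{\Sig-\Sig'}/F+1/n$. This proves \eqref{eq:sparse}.

(b) Set $\eta=1/(4dn\lVert\Sig\rVert)$. If every entry of $\bK'-\bK$ has magnitude at most $\eta$, then $\lVert\bK'-\bK\rVert\le1/(4n\lVert\Sig\rVert)$. Hence $\bK'\succ\bm0$, $\lVert(\bK')^{-1}\rVert\le2\lVert\Sig\rVert$, and
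\[
\nF{(\bK')^{-1}-\Sig}=\nF{(\bK')^{-1}(\bK-\bK')\Sig}\le F/(2n).
\]
The shapes are therefore within $1/n$.

This box of matrices lies inside the positive definite cone, so removing the restriction to the cone can only decrease its probability. Without the restriction, the entries on and above the diagonal are independent centered Gaussians with variances at most $2/\Th_{ij}$. By symmetry and Jensen's inequality, the probability of the box is at least $\exp(-\frac14\sum_{i,j}\Th_{ij}\bK_{ij}^2)$ times the probability of the same box centered at zero. To finish, apply the bound $\mathbb P\{|g|\le x\}\ge x/(x+2)$ for a standard Gaussian $g$ to each entry.
\end{proof}

\begin{proposition}\label{prop:closed}
Let $\Sig\succ\bm0$, and assume $n_0\ge4\sqrt p$ and $n_0\ge2\max_ik_i+4$. The three-step estimator of Section~\ref{sec:closed} satisfies
\[
\Risk(\hSig^{\rm QC},\Sig)\le C\frac{\sqrt p}n+\frac{2\Delta}{\sqrt p}.
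\]
\end{proposition}

\begin{proof}
Let $\bm\beta_i$ be the population regression coefficients, and set $Q_i=(\hat{\bm\beta}_i-\bm\beta_i)^T\Sig(\hat{\bm\beta}_i-\bm\beta_i)$. Since $|\bB|=\prod_i\hat\sigma_i^2$,
\[
\Div(\Sig,\bB)=\Delta+\sum_i\Bigl[\frac{\sigma_i^2+Q_i}{\hat\sigma_i^2}-1+\log\frac{\hat\sigma_i^2}{\sigma_i^2}\Bigr].
\]
Set $\nu=n_0-k_i$. In Gaussian regression, $\hat\sigma_i^2/\sigma_i^2$ is distributed as $\chi^2_\nu/\nu$ and is independent of $Q_i$, and $\E Q_i=\sigma_i^2k_i/(\nu-1)$. The logarithm has nonpositive expectation. Since $\nu-2\ge n_0/2$, the $i$th summand has expectation at most
\[
\frac2{\nu-2}+\frac{k_i\nu}{(\nu-1)(\nu-2)}\le\frac{4(k_i+1)}{n_0}.
\]
Thus $\E\Div(\Sig,\bB)\le\Delta+4p/n_0$.

Condition on the first two batches. If $\kappa\ge F$, then $\theta\ge4\kappa F/n_0$, and \eqref{eq:qcrisk} bounds the mean squared error by
\[
4F^2\sqrt p/n_0+\kappa^2\Div(\Sig,\bB)/\sqrt p .
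\]
Here $\kappa$ is independent of $\bB$ and $\E\kappa^2=2F^2$. If $\kappa<F$, the squared error is at most $2F^2$. By \eqref{eq:Fhat} and Chebyshev's inequality, this event has probability at most $96/n_0$. The risk is therefore at most $2\Delta/\sqrt p+(12\sqrt p+192)/n_0$.
\end{proof}

\begin{theorem}\label{thm:grid}
Consider the class $\mathcal C=\mathcal C(r,R)$, with $a=qr^D$ and $b=qR^D$.
\begin{enumerate}
\item[(a)] There is an estimator such that, for every $\Sig$,
\[
\E\nF{\hSig-\Sig}^2\le C\inf_{\Sig'\in\mathcal C}\nF{\Sig-\Sig'}^2+CF^2\,\frac{\sqrt{ab\log(bn)}}n .
\]
If $D=1$, there is a polynomial-time estimator with risk at most $C\min\{1,\sqrt{ab}/n\}$ on $\mathcal C$.
\item[(b)] There is a Schur product estimator with risk at most $C\min\{1,b/n\}$ on $\mathcal C$.
\end{enumerate}
Assume in addition that $q\lceil r/2\rceil^D\ge3$, which holds for every $r$ when $q\ge3$.
\begin{enumerate}
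\item[(c)] Every estimator has worst-case risk at least $c\min\{1,\sqrt{ab}/n\}$ on $\mathcal C$.
\item[(d)] Every entrywise estimator has worst-case risk at least $c\min\{1,b/n\}$ on $\mathcal C$. The same is true for the Schur product estimator when $\bm L$ may depend on $\Sig$.
\end{enumerate}
Both lower bounds hold on the subclass with unit variances.
\end{theorem}

\begin{proof}
(a) Partition the grid into cubic tiles of side $R$, truncated at the boundary. For a tile $T$, let $T^+$ and $T^{++}$ be the sets of variables within distances $R$ and $2R$ of $T$. Each variable belongs to at most $3^D$ of the sets $T^+$.

Let $\Sig'=\bK^{-1}\in\mathcal C$. For $i\in T^+$, the column $\Sig'\bm e_i$ is supported in $T^{++}$. Restricting the equation $\bK\Sig'\bm e_i=\bm e_i$ to $T^{++}$ shows that the principal submatrix $\Sig'_{T^+}$ is also a principal submatrix of $(\bK_{T^{++}})^{-1}$. Hence $\Sig'_{T^+}\in\mathcal M_p$ with $p=15^Dab$.

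Estimate each $\Sig_{T^+}$ by Proposition~\ref{prop:priors}(a). Keep the rows indexed by $T$, and fill the rest of these rows with zeros. The matrix $\Sig'$ vanishes at all the filled positions, so they contribute at most $\nF{\Sig-\Sig'}^2$ to the squared error. Summing \eqref{eq:sparse} over the tiles, and using the bounded overlap, proves the first claim. A final projection onto the positive semidefinite cone does not increase the error.

For $D=1$, order the variables from left to right. If $\Sig\in\mathcal C$, the conditional law of a variable given all its predecessors depends only on those within distance $r$. The same is true inside $T^+$: either $T^+$ contains all those neighbors, or every predecessor in $T^+$ is within distance $r$. Thus Proposition~\ref{prop:closed} applies on each $T^+$ with $\Delta=0$, $k_i<2a$, and $p=6ab$, provided $n\ge C\sqrt{ab}$. Sum over the tiles as before. For smaller $n$, use the zero estimator.

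(b) Let $\bm L_{ij}$ be one at distances up to $R$ and zero beyond. The estimator is unbiased on $\mathcal C$, and $v_{ij}\le(\Sig_{ii}^2+\Sig_{jj}^2)/n$. Its risk is therefore at most $2\cdot3^Db/n$. The choice $\bm L=\bm0$ has risk one.

\emph{A family for the lower bounds.} Set
\[
w=\lceil r/2\rceil,\qquad k=\lfloor qw^D/3\rfloor,\qquad M=\lfloor R/w\rfloor^D .
\]
Then $k$ is comparable to $a$ and $kM$ is comparable to $b$. Pack the grid with as many disjoint cubes of side $w\lfloor R/w\rfloor$ as possible, and call them blocks. The number of blocks is comparable to $d/b$. Divide each block into $M$ cells of side $w$, numbered so that consecutive cells share a face. Any two points in the same cell or in consecutive cells are within distance $2w-1\le r$.

Different blocks are independent. Within a block, let $\bm z_1,\dots,\bm z_M\in\mathbb R^k$ be a centered Gaussian Markov chain with $\operatorname{Cov}(\bm z_j,\bm z_l)=\phi^{|j-l|}\bI$, where $\phi=1-1/(2M)$. Note that $\phi^{|j-l|}\ge1/2$. Cell $j$ contains the $3k$ variables
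\[
\bm u_j,\qquad \bm v_j=\sqrt{1-\gamma^2}\,\bm u_j+\gamma\bm z_j,\qquad \bm y_j=\bm G_j\bm z_j+\sigma\bm\varepsilon_j .
\]
Here $\bm u_j$ and $\bm\varepsilon_j$ are independent standard Gaussian vectors, $\gamma^2=1/(2\sqrt M)$, and every row of the $k\times k$ matrix $\bm G_j$ has squared norm $1-\sigma^2\le1/4$. All remaining variables are independent standard Gaussians.

Every variable has unit variance, and the covariance is positive definite. Since $\bm z_j$ is a linear function of $(\bm u_j,\bm v_j)$, the density factors over pairs of consecutive cells. Therefore $\Sig\in\mathcal C$. We use two priors, both with independent uniform signs.
\begin{enumerate}
\item[(i)] Every entry of $\bm G_j$ is $\pm\tau$, where $\tau^2=\frac14\min\{1/n,\,1/(k\sqrt M)\}$.
\item[(ii)] The first column of $\bm G_j$ has entries $\pm\tau$ and the other columns vanish, where $\tau^4=\frac1{16}\min\{1/n,\,1/(kM)\}$.
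\end{enumerate}
The quantity $\E\nF{\bm G_j^T\bm G_j}^2$ is at most $2k^3\tau^4$ under (i) and equals $k^2\tau^4$ under (ii). In both cases, it is at most $k/M$. With $\bm H_j=\gamma^2\bI+\bm G_j^T\bm G_j$, the part of the block covariance due to the chain has expected squared norm
\[
\E\sum_{j,l}\phi^{2|j-l|}\ip{\bm H_j}{\bm H_l}\le M^2\,\E\nF{\bm H_1}^2\le CkM .
\]
The rest of the covariance has spectral norm at most $2$. Thus $\E\nF{\Sig}^2\le Cd$ under either prior. Consequently, the worst-case risk is at least the prior average of $\E\nF{\hSig-\Sig}^2$ divided by $Cd$.

We bound this average entry by entry. Suppose an entry equals $\pm x$ with equal probability, and the two laws of the available data have divergence at most $2/3$. Pinsker's inequality bounds their total variation distance by $1/\sqrt3$. Since $(\hat x-x)^2+(\hat x+x)^2\ge2x^2$, every estimator has average squared error at least $(1-1/\sqrt3)x^2\ge0.4x^2$.

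(c) Under prior (i), $\operatorname{Cov}(\bm y_j,\bm v_l)=\gamma\phi^{|j-l|}\bm G_j$. Condition on all the signs except one. Flipping the remaining sign changes the law of the whole ensemble by a divergence of $2n\tau^2/\sigma^2\le2/3$. Each of these $k^2M^2$ covariance entries therefore contributes at least $0.1\gamma^2\tau^2$. The total for one block is at least
\[
ck^2M^{3/2}\tau^2\ge c\,kM\min\{1,k\sqrt M/n\}.
\]
Sum over the blocks, and note that $k\sqrt M$ is comparable to $\sqrt{ab}$.

(d) Under prior (ii), any two of the $kM$ coordinates of $(\bm y_1,\dots,\bm y_M)$ have correlation $\pm x$, with a uniform sign and a fixed magnitude $x\in[\tau^2/2,\tau^2]$. An entrywise estimator sees only the $n$ samples of this pair. The two possible laws have divergence $2nx^2/(1-x^2)\le2/15$, so the entry contributes at least $0.4x^2$. For the Schur product with any $\bm L$, the entry contributes at least $x^2/2$ by \eqref{eq:oracle}. If $kM\ge2$, the total for one block is at least
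\[
c(kM)^2\tau^4\ge c\,kM\min\{1,kM/n\},
\]
and we sum over the blocks. If $kM=1$, then $b\le C$. In this case, the single entry used in (c) contributes at least $c/n$ per block, for an entrywise estimator by (c) and for the Schur product by \eqref{eq:oracle}.
\end{proof}

The construction also shows that the square-root law is sharp. Take $D=1$, $q=3$, $r=1$, and $R=N$. Prior (i) is then uniform on $2^N$ covariance matrices, each with $F^2$ comparable to $N$, and every estimator has average risk at least $c\min\{1,\sqrt N/n\}$. Since we can take $\delta=0$ and $t=N\log2$, neither \eqref{eq:law} nor \eqref{eq:bayes} can be improved by more than a constant factor in the range $t\le n^2$.

\section{Conclusions}\label{sec:conclusions}

We have determined how prior information translates into ensemble size for Gaussian covariance estimation. If a prior leaves $t$ nats of uncertainty about the shape of the covariance, then of order $\sqrt t$ members are always sufficient and sometimes necessary. This statement holds at finite ensemble size and requires no assumption on the spectrum.

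The square-root law confirms the suggestion of \cite{WM23} that conditional correlations are the more economical target for localization. It also shows the limit of that strategy. In the worst case, the ensemble size falls from the size of a correlation neighborhood to the geometric mean of the two neighborhood sizes, and it cannot fall further.

Several limitations remain. The comparison is a worst-case comparison, and a Schur product can do much better on a particular field. Our constants are too large to prescribe an operational ensemble size. On grids of dimension $D\ge2$, our upper and lower bounds differ by the square root of a logarithm, and for $D\ge3$ we have not given a polynomial-time estimator that attains the upper bound. Last, the law does not extend to the spectral norm, in which even the family $\bI+\bm v\bm v^T$ with $\lVert\bm v\rVert=1$ requires of order $d$ samples \cite{CMW15}.

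\end{document}
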